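\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Noise-driven truncation in nonparametric regression with a convex hierarchical penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many basis functions are retained by the convex hierarchical penalty of Haris, Shojaie and Simon, which was designed to match the length of a series expansion to the complexity of the regression function. For a penalty of order $m>1$ and Gaussian noise, we show that this number is asymptotic to the root $K$ of $K^{2m-2}\log K=\pi^2\sigma^2/(24m^2n\lambda^2)$, provided the root lies within the basis and is of larger order than the function requires. The constant comes from a new Gaussian small ball asymptotic. Under minimax tuning, the selected level exceeds the optimal one by a power of $n$ and has Gumbel fluctuations. With probability tending to one, it is the same integer that would be selected if the response were replaced by the noise alone. This remains true for each component of an additive model. We also find the exact order of the prediction error needed to obtain a shorter expansion, and show that dyadic weights restore componentwise adaptivity.
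\end{abstract}

\section{Introduction and motivation}

Suppose that $y_i=f(x_i)+\e_i$ $(i=1,\ldots,n)$, with fixed covariates and independent $\mathcal N(0,\sigma^2)$ errors. A projection estimator regresses $y$ on the first $K$ members of a basis $(\psi_k)$. For $f$ of smoothness $m$, the best truncation level and the resulting squared error have the orders
\[
D_n=n^{1/(2m+1)},\qquad \nu_n=n^{-2m/(2m+1)}.
\]
In an additive model every component has its own best level, and a joint search is expensive. \citet{HSS} avoid the search by penalizing the coefficients of a long expansion with
\begin{equation}\label{eq:pen}
\lambda\sum_k w_k\Big(\sum_{l\ge k}\beta_l^2\Big)^{1/2},\qquad w_k=k^m-(k-1)^m .
\end{equation}
The fitted coefficients vanish beyond a random index $\wh K$, and the intention is that one value of $\lambda$ should give short expansions to simple components and long ones to complex components. They prove that the prediction error has the minimax order $\nu_n$ when $\lambda\asymp\nu_n$; our $\lambda$ is the $\lambda_n^2$ of their Proposition~2. Their evidence about $\wh K$ itself is numerical.

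In this paper we determine $\wh K$. An error bound cannot do so, because a coefficient may be shrunk almost to zero and still remain in the model. We find that $\wh K$ is governed by the root $K_*>1$ of
\begin{equation}\label{eq:Kstar}
K_*^{2m-2}\log K_*=\frac{\pi^2}{24}\,\frac{\sigma^2}{m^2n\lambda^2},
\end{equation}
an equation in which $f$ does not appear. For $m>1$ and $\lambda\asymp\nu_n$, the root has order
\begin{equation}\label{eq:Kn}
K_n=D_n\,(D_n/\log n)^{1/(2m-2)}.
\end{equation}
With $m=2$, for example, the estimator keeps of the order of $n^{3/10}(\log n)^{-1/2}$ terms where $n^{1/5}$ would do. Moreover, for $f$ in the hierarchical class, replacing $y$ by $\e$ leaves $\wh K$ unchanged with probability tending to one. The same holds componentwise in additive models, so the differences between the selected levels are asymptotically a product of the noise.

Other tuning rules do not remove the difficulty. Holding the fit to $B$ terms, with $D_n\le B\ll K_n$, multiplies the worst-case error by at least a constant times $(K_n/B)^{m-1}$, even if $\lambda$ is chosen by an oracle. Changing the weights does remove it, as we show in Section~\ref{sec:dyadic}.

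\section{Methodology}
\subsection{The univariate estimator}

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_n^2=\|v\|^2/n$ for $v\in\mathbb R^n$, and $v_{k:l}$ and $v_{>t}$ for subvectors. Functions are identified with their values at the design points. Take $N\le n$ basis functions that are linearly independent on the design, and orthonormalize them in order to obtain $U\in\mathbb R^{n\times N}$ with $U^\top U/n=I$. We study the estimator in the form computed by Algorithm~1 of \citet{HSS},
\begin{equation}\label{eq:uni}
\wh\beta=\underset{\beta\in\mathbb R^N}{\operatorname{argmin}}\ \frac12\|y-U\beta\|_n^2+\lambda\sum_{k=1}^Nw_k\|\beta_{k:N}\|,\qquad \wh f=U\wh\beta .
\end{equation}
Its truncation level is $\wh K=\max\{k:\wh\beta_k\ne0\}$, or zero if $\wh\beta=0$. The relaxed estimator is the least squares fit on the first $\wh K$ columns of $U$. We denote by $\wh K^0$ the truncation level obtained with $\e$ in place of $y$.

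For $t\ge0$, let $\delta_t(f)$ be the $\|\cdot\|_n$-distance from $f$ to the span of the first $\min(\lfloor t\rfloor,N)$ columns of $U$. The fixed-design hierarchical class is
\[
\mathcal F^M=\Big\{f:\sum_{k=1}^Nw_k\delta_{k-1}(f)\le M\Big\}.
\]
Its members satisfy $\delta_t(f)\le Mt^{-m}$ for $0<t\le N$. Under random sampling of the covariates, a member of the population class of \citet{HSS} with radius $M$ has $E\sum_kw_k\delta_{k-1}(f)\le M$. It therefore lies in $\mathcal F^{M/\epsilon}$ with probability at least $1-\epsilon$, and our results apply conditionally on the design.

\subsection{The additive estimator}

For $y_i=\sum_{j=1}^pf_j(x_{ij})+\e_i$, construct $U_j$ from the $j$th covariate as above and minimize
\begin{equation}\label{eq:add}
\frac12\Big\|y-\sum_{j=1}^pU_j\beta_j\Big\|_n^2+\lambda\sum_{j=1}^p\sum_{k=1}^Nw_k\|\beta_{j,k:N}\| .
\end{equation}
This gives fits $\wh f_j=U_j\wh\beta_j$ with truncation levels $\wh K_j$. The quantities $\delta_t(f_j)$ refer to $U_j$, and $\wh K_j^0$ is the level selected by the univariate problem \eqref{eq:uni} with design $U_j$ and response $\e$.

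\subsection{Relationship to existing results}

Penalties on nested groups go back to \citet{ZRY}, and \citet{JMOB} showed that their proximal maps can be computed in one pass. The closest results on the selected support concern signals that are exactly truncated. For unit weights, \citet[Proposition~1]{YanBien} show that no null coefficient of a step signal is selected, with probability at least $1-2/N$, when $n^{1/2}\lambda/\sigma>2(\log N)^{1/2}$. They also show that deep coefficients are shrunk exponentially. Bandwidth recovery theorems for related penalties are given by \citet{BBX} and \citet{YuBien}. In these results the penalty is large enough to dominate the noise at each step of the hierarchy. Minimax tuning of \eqref{eq:uni} lies in the opposite regime, where the threshold at the truncation point is a vanishing fraction of the noise level. We know of no earlier description of the support in that regime.

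Adaptation by shrinking blocks of coefficients is due to \citet{EP}. \citet{YaoZhang} use a group lasso on disjoint dyadic blocks to obtain adaptive prediction rates in high-dimensional additive models. The weights in Section~\ref{sec:dyadic} borrow this idea; we include them to show that the behaviour found here is not forced by convexity or nesting.

\section{Computational considerations}\label{sec:comp}

Our analysis starts from the algorithm. Put
\[
\theta=n^{1/2}\lambda/\sigma,\qquad a_k=\theta w_k,\qquad X=\frac{U^\top y}{\sigma n^{1/2}}=\mu+z,\qquad z=\frac{U^\top\e}{\sigma n^{1/2}}\sim\mathcal N(0,I),
\]
so that $\|\mu_{>t}\|\le n^{1/2}\delta_t(f)/\sigma$. Let $\Omega_a(v)=\sum_ka_k\|v_{k:N}\|$, and let $\prox(u)$ minimize $\|u-v\|^2/2+\Omega_a(v)$ over $v$. Then $n^{1/2}\wh\beta/\sigma=\prox(X)$. By \citet{JMOB}, for any nonnegative weights, $\prox(u)$ is obtained by starting from $v=u$ and multiplying $v_{k:N}$ by $(1-a_k/\|v_{k:N}\|)_+$ for $k=N,\ldots,1$. Recording the norm of $v_{k:N}$ before and after step $k$ gives the following.

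\begin{lemma}\label{lem:rec}
For $u\in\mathbb R^N$, define $S_k=S_k(u;a)$ and $R_k=R_k(u;a)$ by
\begin{equation}\label{eq:rec}
R_{N+1}=0,\qquad S_k=(R_{k+1}^2+u_k^2)^{1/2},\qquad R_k=(S_k-a_k)_+ .
\end{equation}
Then $\prox(u)_k=u_k\prod_{l\le k}(R_l/S_l)$, with $0/0=0$, and $\|\prox(u)\|=R_1$. The truncation level of $\prox(u)$ is $\min\{k:R_k=0\}-1$.
\end{lemma}

Informally, on pure noise with a small constant threshold $\alpha$, the chain \eqref{eq:rec} has drift about $1/(2R)-\alpha$ and settles near $1/(2\alpha)$. It reaches zero only after a run of about $\alpha^{-2}$ unusually small noise values. The expansion is cut at the first index where such a run occurs.

\section{Theoretical results}
\subsection{Summary of theoretical contributions}

Theorem~\ref{thm:ball} gives the probability of such a run. Theorems~\ref{thm:level} and~\ref{thm:noise} locate $\wh K$ and find its limit law, Theorem~\ref{thm:price} gives the trade-off between length and error, and Theorem~\ref{thm:add} treats additive models. Proofs are in the appendices. In asymptotic statements $\sigma,m,M$ and $p$ are fixed, while $f$, $\lambda$, $N$ and the design may vary with $n$. With high probability means with probability tending to one.

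These results do not conflict with the error bounds or the finite-sample experiments of \citet{HSS}. In particular, $K_n/D_n$ grows slowly when $m$ is 2 or 3. We do not treat non-Gaussian noise or asymptotics with growing $p$.

\subsection{A small ball probability}

For $z\sim\mathcal N(0,I_L)$, let
\[
q_L(\alpha)=\pr\{R_1(z;\alpha,\ldots,\alpha)=0\}
=\pr\Big(z^\top v\le\alpha\sum_{k=1}^L\|v_{k:L}\|\text{ for all }v\in\mathbb R^L\Big).
\]
This is the Gaussian measure of a ball in the dual norm of the unweighted penalty. It decreases in $L$ to a limit $q(\alpha)$.

\begin{theorem}\label{thm:ball}
As $\alpha\to0$, $\ \alpha^2\log q(\alpha)\to-\gamma$, where $\gamma=\pi^2/24$.
\end{theorem}

Since $a_k\sim m\theta k^{m-1}$, equation \eqref{eq:Kstar} is the logarithmic form of the balance $Kq(a_K)=1$.

\subsection{The truncation level}

\begin{theorem}\label{thm:level}
Let $m>1$, $\theta\to0$ and $\epsilon\in(0,1)$.

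(a) For arbitrary $f$, $\wh K\ge\min\{N,(1-\epsilon)K_*\}$ with high probability.

(b) If $\delta_{K_*}^2(f)=o(K_*/n)$, then $\wh K\le(1+\epsilon)K_*$ with high probability.

\noindent For $m=1$, both statements hold with $(1\mp\epsilon)K_*$ replaced by $K_*^{1\mp\epsilon}$.
\end{theorem}

The condition in (b) says that the projection estimator with $K_*$ terms has a squared bias that is negligible relative to its variance. For unit weights, the theorem places the onset of truncation at
\[
n^{1/2}\lambda/\sigma=\pi\,(24\log N)^{-1/2}.
\]
Below any fixed fraction of this value nothing is truncated. Above any larger multiple, a signal with a fixed finite expansion receives $o(N)$ terms. This value is smaller by a factor of order $\log N$ than the one at which \citet{YanBien} exclude all null coefficients.

The next theorem identifies $\wh K$ as an integer.

\begin{theorem}\label{thm:noise}
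Let $m>1$, $\theta\to0$ and $N\ge2K_*$, and put $h=K_*/\{(2m-2)\log K_*\}$.

(a) There is a deterministic sequence $k_\circ\sim K_*$ such that, for every $t\in\mathbb R$,
\[
\pr(\wh K^0>k_\circ+th)\to\exp(-e^t).
\]

(b) If $n\delta^2_{K_*/2}(f)=o\{(\log K_*)^{-3}\}$, then $\pr(\wh K=\wh K^0)\to1$.
\end{theorem}

\begin{corollary}[Minimax tuning]\label{cor:opt}
Let $\lambda\asymp\nu_n$. If $1\le m<(1+\sqrt2)/2$, then $\wh K=N$ with high probability for every $f$, even when $N=n$. If $m>1$, $N\ge2K_*$ and $f\in\mathcal F^M$, then $K_*\asymp K_n$, $\pr(\wh K=\wh K^0)\to1$, and the relaxed estimator has squared error $\{1+o_p(1)\}\sigma^2K_*/n$.
\end{corollary}

Refitting at the minimax value of $\lambda$ therefore loses the minimax rate by a power of $n$.

\subsection{The price of parsimony}

A shorter expansion can be obtained by increasing $\lambda$. The following theorem gives the cost. Part (a) holds along the whole regularization path, so it covers cross-validation and oracle tuning.

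\begin{theorem}\label{thm:price}
Let $m>1$, $D_n\le B<N$ and $B=o(K_n)$.

(a) There are $c>0$ and a sequence $f\in\mathcal F^M$ such that, with high probability, every $\lambda$ for which $\wh K\le B$ gives
\[
\|\wh f-f\|_n^2\ge c\,\nu_n(K_n/B)^{m-1}.
\]

(b) If $B/D_n\to\infty$, there is a deterministic $\lambda$ such that, uniformly over $\mathcal F^M$, $\wh K\le B$ with high probability and $\|\wh f-f\|_n^2=O_p\{\nu_n(K_n/B)^{m-1}\}$.
\end{theorem}

\subsection{Theoretical results for additive models}

Let $\Gamma$ be the matrix with blocks $\Gamma_{jl}=U_j^\top U_l/n$. Let $\kappa(k)$ be the largest spectral norm of an off-diagonal block after its first $k$ rows are deleted.

\begin{definition}[Design condition]
The design condition holds if, for some constants $\phi,c>0$, the smallest eigenvalue of $\Gamma$ is at least $\phi$ and $\kappa(\lfloor D_n^{1/2}\rfloor)\le D_n^{-1/2}n^{-c}$.
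\end{definition}

\begin{theorem}\label{thm:add}
Let $m>1$, $\lambda\asymp\nu_n$, $N\ge2K_*$ and $f_1,\ldots,f_p\in\mathcal F^M$. Under the design condition, the minimizer of \eqref{eq:add} satisfies
\[
\pr\big(\wh K_j=\wh K_j^0\text{ for }j=1,\ldots,p\big)\to1 .
\]
In particular, each $\wh K_j$ has the limit law in Theorem~\ref{thm:noise}(a), and $\max_j\wh K_j/\min_j\wh K_j\to1$ in probability.
\end{theorem}

The design condition allows dependent covariates, as the next result shows.

\begin{proposition}\label{prop:design}
Let the covariate vectors be independent and identically distributed, let the $\psi_k$ be uniformly bounded and orthonormal under each marginal law, and let $N\le n^{2/3}$. Suppose that the population Gram matrix $\Sigma$ of the $pN$ basis functions has smallest eigenvalue bounded away from zero. Then so does $\Gamma$, with high probability, and uniformly in $k$,
\[
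\kappa(k)\le\kappa_\Sigma(k)+O_p\{(N\log n/n)^{1/2}\},
\]
where $\kappa_\Sigma$ is defined like $\kappa$ with $\Sigma$ in place of $\Gamma$.
\end{proposition}

Since $1/6>1/(4m+2)$ for $m>1$, the design condition then holds with high probability whenever $\kappa_\Sigma(k)$ decays faster than every power of $k$. One example is a mean-zero basis with independent covariates. Another is the trigonometric basis without its constant term, with uniform marginals and a positive, periodic, infinitely differentiable joint density. The range $2K_*\le N\le n^{2/3}$ is eventually nonempty for all $m\ge3/2$.

It remains conceivable that some other $\lambda$, followed by refitting, could separate simple from complex components. This fails even for an orthogonal design.

\begin{proposition}\label{prop:sep}
Let $m>1$, let the design be a product grid, and let the columns of each $U_j$ sum to zero. Suppose that the integer $B\le N$ tends to infinity and that $n\delta_{B/2}^2(f_1)\le C_0\sigma^2B$. There is $c=c(C_0,m)>0$ such that, whatever the other components, with high probability every $\lambda$ for which $\wh K_1\ge B$ gives $\min_j\wh K_j\ge cB$.
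\end{proposition}

If $\delta_k(f_1)\asymp k^{-s}$, then any fit of $f_1$ with squared error $O(n^{-2s/(2s+1)})$, relaxed or not, needs at least a constant times $n^{1/(2s+1)}$ terms. By Proposition~\ref{prop:sep}, a component proportional to $\psi_1$ then receives at least this order of terms too.

\subsection{Dyadic weights}\label{sec:dyadic}

Zeros of \eqref{eq:rec} are rare because the shrinkage is delivered in many small steps. Collecting the steps at dyadic indices leaves the algorithm unchanged and gives each component its own level.

\begin{proposition}\label{prop:dyadic}
In \eqref{eq:add}, take $\lambda=4\sigma n^{-1/2}$, with $w_k=k^{1/2}$ for $k\in\{1,2,4,\ldots\}$ and $w_k=0$ otherwise. Let $J_j\le N$ be any powers of two with $\delta^2_{J_j-1}(f_j)\le\sigma^2J_j/n$. Suppose that $28p\,\kappa(0)\max_jJ_j^{1/2}\le1$ and $2n^{1/2}\sum_j\delta_N(f_j)\le\sigma$. Then, with probability at least $1-4\sum_je^{-J_j/2}$,
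\[
\wh K_j<J_j,\qquad \|\wh f_j-f_j\|_n\le15\sigma(J_j/n)^{1/2}\qquad(j=1,\ldots,p).
\]
\end{proposition}

Thus a component with $\delta_k(f_j)=O(k^{-s_j})$ receives $O_p(n^{1/(2s_j+1)})$ terms and has squared error $O_p(n^{-2s_j/(2s_j+1)})$, without knowledge of $s_j$. A component with a fixed finite expansion receives $O_p(1)$ terms. In the setting of Proposition~\ref{prop:design}, with independent covariates, a mean-zero basis and $N=\lfloor n^{2/3}\rfloor$, the conditions hold with high probability when all $s_j>1$.

\appendix
\numberwithin{equation}{section}

\section{Properties of the recursion}

By backward induction, $R_k(u;a)$ and $S_k(u;a)$ are nondecreasing in each $|u_l|$, nonincreasing in each $a_l$, and jointly convex and positively homogeneous in $(u,a)$. They are therefore subadditive. Since $R_k(u;0)=S_k(u;0)=\|u_{k:N}\|$, both are 1-Lipschitz in $u_{k:N}$. Deleting trailing coordinates can only decrease them, and $\wh K$ is nonincreasing in $\lambda$. Directly from \eqref{eq:rec},
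\begin{equation}\label{eq:step}
R_k^2+2a_kR_k\le R_{k+1}^2+u_k^2\le(R_k+a_k)^2 .
\end{equation}
We use these facts freely, together with the monotonicity of the weights \eqref{eq:pen} for $m\ge1$.

\begin{lemma}\label{lem:basic}
Let $z\sim\mathcal N(0,I_N)$ and $\alpha>0$.

(a) If $a_l\ge\alpha$ for all $l\ge k$, then $ER_k(z)\le1/(2\alpha)$.

(b) If $b\ge0$, $k+d-1\le N$ and $a_l+b\le\alpha$ for $k\le l<k+d$, then $\pr\{R_k(\mu+z)\le b\}\le q_d(\alpha)$ for every $\mu$.

(c) As $\alpha\to0$, $\sum_{1\le d\le\alpha^{-9}}q_d(\alpha)\to0$.
\end{lemma}

\begin{proof}
(a) We may take all weights equal to $\alpha$. Deleting $z_N$ decreases $R_k$ and produces a variable with the law of $R_{k+1}$, so $ER_k^2\ge ER_{k+1}^2$. Now take expectations in the first inequality of \eqref{eq:step}.

(b) If $R_k\le b$, then $R_k$ vanishes when $a_k$ is raised by $b$. It still vanishes when only the coordinates $k,\ldots,k+d-1$ are kept and their weights are raised to $\alpha$. This last event is a symmetric convex set, whose standard Gaussian measure cannot be increased by a translation \citep{And}.

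(c) If $R_1=0$ and the weights equal $\alpha$, then \eqref{eq:step} gives $R_l\le(l-1)\alpha$ and $|z_l|\le l\alpha$ by induction. Hence $q_d(\alpha)\le d!\,\alpha^d$. Since $q_d$ decreases in $d$, the sum is at most $9\alpha+10!\,\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}

\subsection{The extremal path}

Let $g(b)=\log(1+1/b)$, and define an increasing bijection $b(t)$ of $[0,\infty)$ by $2t=\int_0^{b(t)}g(s)\,ds$. Put
\[
G=g\circ b,\qquad v=\frac b{1+b},\qquad \rho=\frac{bG}2,\qquad H(x)=\frac{x-1-\log x}2 .
\]
Then $b'=2/G$, the function $G=-\log v$ decreases, and $\rho'=1-1/\{(1+b)G\}$. It follows that
\begin{equation}\label{eq:rho}
\rho(0)=0,\qquad\rho(\infty)=1/2,\qquad0<\rho'<1,\qquad2\rho(1-\rho')=v .
\end{equation}
Changing variables with $dt=G\,db/2$ and $db=dv/(1-v)^2$ gives
\begin{align}
\int_0^\infty G\,dt&=\frac12\int_0^1\frac{\log^2v}{(1-v)^2}\,dv=\sum_{j\ge1}\frac1{j^2}=4\gamma,\label{eq:int1}\\
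\int_0^\infty H(v)\,dt&=\frac12\int_0^\infty G\,dt-\frac14\int_0^1\frac{-\log v}{1-v}\,dv=2\gamma-\gamma=\gamma.\label{eq:int2}
\end{align}

\subsection{Matching bounds on a window}

\begin{lemma}\label{lem:window}
For each $\eta\in(0,1)$ there is $T=T(\eta)$ such that the following hold for all sufficiently small $\alpha$, with $L=\lceil T/\alpha^2\rceil$.

(a) $q_L(\alpha)\le\exp\{-(1-\eta)\gamma/\alpha^2\}$.

(b) There is a symmetric set $A\subset\mathbb R^L$, of standard Gaussian measure at least $\exp\{-(1+\eta)^5\gamma/\alpha^2\}$, such that $R_1=0$ whenever $u_{1:L}\in A$, $\min_{l\le L}a_l\ge\alpha$ and $2\alpha R_{L+1}\le1+\eta$.
\end{lemma}

\begin{proof}
Both parts will hold for every sufficiently large $T$.

(a) Put $b_k=b(k\alpha^2)$. On the event $R_1=0$, inequality \eqref{eq:step} and the Cauchy--Schwarz inequality give
\[
\frac{z_k^2}{b_k}\le\frac{(R_k+\alpha)^2-R_{k+1}^2}{b_k}\le\frac{R_k^2}{b_{k-1}}-\frac{R_{k+1}^2}{b_k}+\frac{\alpha^2}{b_k-b_{k-1}},
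\]
where $R_1^2/b_0$ is read as zero. Summing, $\sum_kz_k^2/b_k\le\sum_k\alpha^2/(b_k-b_{k-1})$. Markov's inequality for $\exp\{-\sum_kz_k^2/(2b_k)\}$ yields
\[
2\log q_L(\alpha)\le\sum_{k=1}^L\Big\{\frac{\alpha^2}{b_k-b_{k-1}}-G(k\alpha^2)\Big\}.
\]
On the interval $[(k-1)\alpha^2,k\alpha^2]$ we have $\alpha^4\le\int b'\int(1/b')=(b_k-b_{k-1})\int G/2$. By \eqref{eq:int1} and the monotonicity of $G$,
\[
2\alpha^2\log q_L(\alpha)\le2\gamma-\int_{\alpha^2}^TG\,dt .
\]
The right side tends to $-2\gamma$ as $\alpha\to0$ and $T\to\infty$.

(b) Put $\alpha_0=\alpha/(1+\eta)^2$ and $t_k=(k-1)\alpha_0^2$. Let $r_k=\rho(t_k)/\alpha_0$, and let $v_k$ be the average of $v$ on $[t_k,t_{k+1}]$. Take $T$ so large that $2\rho(T/16)\ge1/(1+\eta)$. Then $r_1=0$ and $2\alpha r_{L+1}\ge1+\eta$. Since $\rho(t_k)+s\ge\rho(t_k+s)$, \eqref{eq:rho} gives
\begin{equation}\label{eq:path}
(r_k+\alpha_0)^2-r_{k+1}^2=\frac2{\alpha_0^2}\int_0^{\alpha_0^2}\big\{\rho(t_k)+s-(\rho\rho')(t_k+s)\big\}\,ds\ge v_k .
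\end{equation}
Let $A$ be the set of $u\in\mathbb R^L$ for which $E_k=\sum_{l<k}(v_l-u_l^2)\ge0$ for all $k\le L+1$. We claim that $R_k^2\le r_k^2+E_k$ under the stated hypotheses. This holds for $k=L+1$. If it holds for $k+1$, then by \eqref{eq:path},
\[
S_k^2\le r_{k+1}^2+v_k+E_k\le(r_k+\alpha_0)^2+E_k .
\]
Thus $S_k\le(r_k^2+E_k)^{1/2}+\alpha_0$, and the claim holds for $k$. For $k=1$ it reads $R_1=0$.

To bound the measure of $A$, split $\{1,\ldots,L\}$ into $O(1/\alpha)$ consecutive blocks of length $\lceil1/\alpha\rceil$, the last possibly shorter. The $v_l$ increase. Hence $z\in A$ if, in each block, all partial sums of the variables $z_l^2-v_k$ are nonpositive, where $k$ is the first index of that block. We use the cyclic shift argument of \citet{Spi}: a sequence with nonpositive total, restarted just after its largest partial sum, has only nonpositive partial sums. For a block of length $d$ the required event therefore has probability at least
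\[
\frac1d\,\pr(\chi_d^2\le dv_k)\ge\frac{(dv_k/2)^{d/2}e^{-dv_k/2}}{d\,(d/2)!}\ge\frac{e^{-dH(v_k)}}{3d^{3/2}},
\]
by Stirling's formula. Since $H(v_k)$ decreases in $k$, multiplication over blocks gives
\[
-\log\pr(z\in A)\le\sum_{k=1}^LH(v_k)+\lceil1/\alpha\rceil H(v_1)+O\{\alpha^{-1}\log(1/\alpha)\}.
\]
The sum is at most $\gamma/\alpha_0^2$, by Jensen's inequality and \eqref{eq:int2}. Also $g(s)\le s^{-1/2}$ implies $b(t)\ge t^2$, so $v_1\ge\alpha_0^4/6$ and $H(v_1)=O\{\log(1/\alpha)\}$. The total is at most $\{(1+\eta)^4\gamma+o(1)\}/\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Part (a) bounds $q\le q_L$ from above. For a noise vector of any length at least $L$, the variable $R_{L+1}$ is independent of $z_{1:L}$. By Lemma~\ref{lem:basic}(a), $2\alpha R_{L+1}\le1+\eta$ with probability at least $\eta/(1+\eta)$. Hence $q(\alpha)\ge\eta(1+\eta)^{-1}\pr(z_{1:L}\in A)$. Let $\alpha\to0$ and then $\eta\to0$.
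\end{proof}

\section{Proof of Theorem~\ref{thm:level}}

From now on $\ell=\log K_*$, which tends to infinity when $\theta\to0$. By \eqref{eq:Kstar}, uniformly for $k/K_*$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:scale}
\gamma/a_k^2\sim(K_*/k)^{2m-2}\ell .
\end{equation}

\begin{lemma}[No early zero]\label{lem:early}
Let $m>1$, $\theta\to0$ and $\epsilon\in(0,1)$. For arbitrary $\mu$, with high probability $R_k(\mu+z)>1/\ell$ for all $k\le\min\{N,(1-\epsilon)K_*+1\}$.
\end{lemma}

\begin{proof}
Define $\alpha$ by $\gamma/\alpha^2=c_1\ell$, where $c_1=(1-\epsilon/2)^{2-2m}>1$. Choose $\eta$ with $(1-\eta)c_1>1$, and take $L=O(\ell)$ from Lemma~\ref{lem:window}. By \eqref{eq:scale}, eventually $a_l+1/\ell\le\alpha$ for all $l\le(1-\epsilon)K_*+L+1$. Apply Lemma~\ref{lem:basic}(b) with $d=\min(L,N-k+1)$. The probability of failure is at most
\[
K_*q_L(\alpha)+\sum_{d<L}q_d(\alpha),
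\]
which tends to zero by Lemmas~\ref{lem:window}(a) and~\ref{lem:basic}(c).
\end{proof}

\begin{lemma}[Existence of a zero]\label{lem:late}
Fix $\eta\in(0,1)$ and $s>0$, and let $\I=\{k_1,\ldots,k_2\}\subseteq\{1,\ldots,N\}$. Suppose that $\alpha\to0$, that $a_l\ge(1+s)\alpha$ for $l\ge k_1$, that $\|\mu_{k_1:N}\|^2\le s|\I|$, and that
\begin{equation}\label{eq:late}
\liminf\ \alpha^2\log|\I|>(1+\eta)^5\gamma+4sT(\eta)/\eta .
\end{equation}
Then with high probability $R_k(\mu+z)=0$ for some $k\in\I$.
\end{lemma}

\begin{proof}
Take $L$ and $A$ from Lemma~\ref{lem:window}; both $L$ and $\alpha^{-2}$ are $O(\log|\I|)$. Write $R_k=R_k(X)$. By Lemma~\ref{lem:basic}(a), $R_{k_2+1}\le\|\mu_{>k_2}\|+O_p(1/\alpha)$. Summing the first inequality in \eqref{eq:step} over $\I$ gives
\[
2(1+s)\alpha\sum_{k\in\I}R_k\le R_{k_2+1}^2+\|X_{k_1:k_2}\|^2\le\{1+s+o_p(1)\}|\I| .
\]
So with high probability $2\alpha R_k\le1+\eta$ for at least $\eta|\I|/2$ indices $k\in\I$. Call such an index good if, in addition, $W_k=\{k-L,\ldots,k-1\}\subseteq\I$ and $\|\mu_{W_k}\|^2\le6sL/\eta$. These two requirements exclude at most $L+\eta|\I|/6$ indices. With high probability there are therefore at least $\eta|\I|/4$ good indices.

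Reveal the coordinates of $X$ in decreasing order. Whether $k$ is good depends only on $X_{k:N}$. At the first good $k$, start a trial, which succeeds if $X_{W_k}\in A$. Start the next trial at the largest good index not exceeding $k-L$, and continue in this way. Each trial uses up at most $L$ good indices, and a success gives $R_{k-L}=0$. As $A$ is symmetric, the conditional probability of success is
\[
e^{-\|\mu_{W_k}\|^2/2}\,E\big\{1_A(z_{W_k})\cosh(\mu_{W_k}^\top z_{W_k})\big\}\ge\exp\{-3sL/\eta-(1+\eta)^5\gamma/\alpha^2\}\ge|\I|^{c-1}
\]
for some $c>0$, by \eqref{eq:late}. Let $n_0=\lfloor\eta|\I|/(4L)\rfloor$. The probability that $n_0$ trials take place and all fail is at most $(1-|\I|^{c-1})^{n_0}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Let $m>1$. Part (a) follows from Lemmas~\ref{lem:rec} and~\ref{lem:early}. In (b) we may assume that $N>(1+\epsilon)K_*$. Let $\I$ consist of the integers in $((1+\epsilon/2)K_*,(1+\epsilon)K_*]$, and put $\alpha=a_{k_1}/(1+s)$. By \eqref{eq:scale},
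\[
\alpha^2\log|\I|\to\gamma(1+\epsilon/2)^{2m-2}/(1+s)^2 .
\]
Thus \eqref{eq:late} holds if we choose first $\eta$ and then $s$ small enough. Since $\|\mu_{>K_*}\|^2=o(K_*)$, Lemma~\ref{lem:late} applies.

For $m=1$ we have $a_k=\theta$ and $\ell=\gamma/\theta^2$. The union bound in Lemma~\ref{lem:early}, with $\alpha=\theta$, $b=0$ and $\eta<\epsilon$, excludes zeros up to $\min(N,K_*^{1-\epsilon}+1)$. For (b), apply Lemma~\ref{lem:late} to the integers in $(K_*,K_*^{1+\epsilon}]$ with $\alpha=\theta/(1+s)$; now $\alpha^2\log|\I|\to\gamma(1+\epsilon)/(1+s)^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:noise} and Corollary~\ref{cor:opt}}

\subsection{Local behaviour of the small ball probability}

The set $\{(u,\alpha):R_1(u;\alpha,\ldots,\alpha)=0\}$ is convex. Marginals of log-concave functions are log-concave \citep{Pre}, so each $q_L$ is log-concave, and hence so is $q$. If $\alpha'/\alpha\to1$, the slope of $\log q$ between $\alpha$ and $\alpha'$ eventually lies between its slopes on $[(1-2\eta)\alpha,(1-\eta)\alpha]$ and $[(1+\eta)\alpha,(1+2\eta)\alpha]$. Evaluating these by Theorem~\ref{thm:ball} and letting $\eta\to0$ gives
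\begin{equation}\label{eq:slope}
\log q(\alpha')-\log q(\alpha)=\{2\gamma+o(1)\}(\alpha'-\alpha)/\alpha^3\qquad(\alpha\to0,\ \alpha'/\alpha\to1).
\end{equation}
By \eqref{eq:scale} and $a_{k+1}/a_k-1\sim(m-1)/k$, uniformly for $K_*/2<k\le3K_*/2$,
\[
\log q(a_k)\sim-(K_*/k)^{2m-2}\ell,\qquad\log\{q(a_{k+1})/q(a_k)\}\sim(K_*/k)^{2m-1}/h .
\]
Let $k_\circ$ be the first $k>K_*/2$ with $hq(a_k)\ge1$. Since $\log h\sim\ell$, we have $k_\circ\sim K_*$ and $hq(a_{k_\circ})\to1$. Moreover $hq(a_k)\to e^t$ when $(k-k_\circ)/h\to t$, and $hq(a_k)\le2\exp\{(k-k_\circ)/(2h)\}$ for $K_*/2<k\le k_\circ$. Writing $\mathcal K_t=\{k:K_*/2<k\le k_\circ+th+1\}$, dominated convergence gives
\begin{equation}\label{eq:mean}
\sum_{k\in\mathcal K_t}q(a_k)\to e^t,\qquad\max_{k\in\mathcal K_t}q(a_k)=O(1/h).
\end{equation}

\subsection{Reduction to finite-range dependence}

In the rest of this appendix, $L=\lceil\ell^4\rceil$ and $\xi=\exp(-\ell^2/4)$. For a given $k$, let primes denote the recursion run on $z_{k:k+L-1}$ alone. Suppose that all weights from index $k$ onwards are at least $c\ell^{-1/2}$. Each $S_l(z)$ with $l\ge k$ is 1-Lipschitz and has mean $O(\ell^{1/2})$, by Lemma~\ref{lem:basic}(a). Gaussian concentration gives $\pr(S_l>\ell)\le\exp(-\ell^2/3)$ for large $\ell$. So, outside an event of probability $\xi$, we have $S_l\le\ell$ for $k\le l\le\min(N,k+L)$.

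The map $x\mapsto(x^{1/2}-a_l)_+^2$ has the increasing derivative $(1-a_lx^{-1/2})_+$. Outside the exceptional event, therefore,
\[
R_l^2-R_l'^2\le(1-c\ell^{-3/2})(R_{l+1}^2-R_{l+1}'^2)\qquad(k<l<k+L),
\]
and $S_k^2-S_k'^2\le\ell^2(1-c\ell^{-3/2})^{L-1}\le\xi^2$. We have shown that, whatever the length of $z$,
\begin{equation}\label{eq:local}
\pr(0\le S_k-S_k'\le\xi)\ge1-\xi .
\end{equation}
For constant weights $\alpha\asymp\ell^{-1/2}$ this gives $q(\alpha)\le q_L(\alpha)\le q(\alpha+\xi)+\xi$. Since $q(\alpha)=e^{-O(\ell)}$, \eqref{eq:slope} implies $q_L(\alpha)\sim q(\alpha)$.

Return to the weights $a_k$, and let $b=o(\ell^{-3/2})$ have either sign. By monotonicity,
\begin{equation}\label{eq:sand}
q(a_k-|b|)\le\pr\{S_k(z)\le a_k+b\}\le\pr(S_k'\le a_k+b)\le q_L(a_{k+L}+|b|).
\end{equation}
By \eqref{eq:slope}, all four terms equal $\{1+o(1)\}q(a_k)$, uniformly on $\mathcal K_t$. Taking differences and summing with \eqref{eq:mean}, we find that for fixed $t$ and $0\le b=o(\ell^{-3/2})$,
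\begin{equation}\label{eq:gap}
\pr\{|S_k(z)-a_k|\le b\text{ for some }k\in\mathcal K_t\}\to0 .
\end{equation}

\subsection{Poisson approximation and stability}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(a)]
For $k\in\mathcal K_t$, let $I_k$ be the indicator of $S_k'\le a_k$. It is independent of $(I_l:|l-k|\ge L)$. Theorem~1 of \citet{AGG} then gives
\[
\Big|\pr\Big(\sum_kI_k=0\Big)-\exp\Big(-\sum_kEI_k\Big)\Big|\le\sum_{|k-l|<L}EI_k\,EI_l+\sum_{0<|k-l|<L}E(I_kI_l).
\]
By \eqref{eq:mean} and \eqref{eq:sand}, $\sum_kEI_k\to e^t$ and the first sum on the right is $O(L/h)\to0$. Put $\bar\alpha=a_{\lfloor2K_*\rfloor}\asymp\ell^{-1/2}$. If $I_k=1$ and $0<d<L$, then the recursion on $z_{k:k+d-1}$ with constant weight $\bar\alpha$ ends at zero. That event is independent of $I_{k+d}$, so $E(I_kI_{k+d})\le q_d(\bar\alpha)EI_{k+d}$. As $L\le\bar\alpha^{-9}$ eventually, the second sum tends to zero by Lemma~\ref{lem:basic}(c).

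By \eqref{eq:local}, \eqref{eq:gap} and $K_*\xi\to0$, with high probability $I_k$ is the indicator of $R_k(z)=0$ throughout $\mathcal K_t$. Lemma~\ref{lem:early} excludes zeros at $k\le K_*/2$, and Lemma~\ref{lem:rec} completes the proof.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $m>1$, $\theta\to0$, $N\ge2K_*$ and $b=o(\ell^{-3/2})$. With high probability, $\prox(u)$ has truncation level $\wh K^0$ simultaneously for all $u$ such that $\|(u-z)_{>K_*/2}\|\le b$ and $R_k(u)>0$ for every $k\le K_*/2$.
\end{lemma}

\begin{proof}
For such $u$ and $k>K_*/2$ we have $|S_k(u)-S_k(z)|\le b$. Outside the event in \eqref{eq:gap}, $R_k(u)$ and $R_k(z)$ thus have the same zeros in $\mathcal K_t$. The first zero of $R_k(z)$ lies in $\mathcal K_t$ with probability tending to $1-\exp(-e^t)$. Let $t\to\infty$.
\end{proof}

Theorem~\ref{thm:noise}(b) follows by taking $u=X$ and $b=\|\mu_{>K_*/2}\|$, and using Lemma~\ref{lem:early}.

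\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Here $\theta\asymp D_n^{1/2-m}$. For $m=1$, $\log K_*\asymp n^{1/3}$. For $m>1$, \eqref{eq:Kstar} gives $K_*\asymp K_n$, whose polynomial exponent $(2m-1)/\{(2m+1)(2m-2)\}$ exceeds one exactly when $4m^2-4m-1<0$. The first claim now follows from Theorem~\ref{thm:level}(a). Next,
\begin{equation}\label{eq:tail}
nK_n^{-2m}=D_n^{-1/(m-1)}(\log n)^{m/(m-1)},
\end{equation}
so Theorems~\ref{thm:level}(b) and~\ref{thm:noise}(b) apply to $f\in\mathcal F^M$. The squared error of the relaxed estimator is $\sigma^2\|z_{1:\wh K}\|^2/n+\delta^2_{\wh K}(f)$. Both terms are monotone in $\wh K$, and $\wh K/K_*\to1$ in probability. The law of large numbers and \eqref{eq:tail} give the result.
\end{proof}

\section{Proofs of Theorems~\ref{thm:price} and~\ref{thm:add}}

\subsection{Initial results}

In the additive model, define $\mu_j$ and $z_j$ from $U_j$, $f_j$ and $\e$ as in Section~\ref{sec:comp}. Put $\wh\mu_j=n^{1/2}\wh\beta_j/\sigma$ and $\Delta_j=\wh\mu_j-\mu_j$. Let $r$ be the sum over $j$ of the residuals of $f_j$ after projection on $U_j$, and let $\zeta_j=U_j^\top r/(\sigma n^{1/2})$. Then $\|\zeta_j\|\le n^{1/2}\sum_l\delta_N(f_l)/\sigma$. Up to scaling and an additive constant, \eqref{eq:add} equals
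\begin{equation}\label{eq:obj}
\frac12\Delta^\top\Gamma\Delta-\sum_j(z_j+\zeta_j)^\top\Delta_j+\sum_j\Omega_a(\mu_j+\Delta_j).
\end{equation}
Optimality in the $j$th block gives
\begin{equation}\label{eq:block}
\wh\mu_j=\prox(\mu_j+z_j+e_j),\qquad e_j=\zeta_j-\sum_{l\ne j}\Gamma_{jl}\Delta_l .
\end{equation}

\begin{lemma}\label{lem:loss}
Let $m>1$, $\nu_n=O(\lambda)$, $N\ge D_n$ and $f_j\in\mathcal F^M$, and let the eigenvalues of $\Gamma$ be at least $\phi>0$. Then $\max_{k\le D_n}S_k(z_j)=O_p(D_n^{1/2})$ and $\|\Delta\|^2=O_p(n\lambda)$.
\end{lemma}

\begin{proof}
Put $D=\lfloor D_n\rfloor$. For $k\le D$ we have $S_k(z_j)^2\le\|z_{j,1:D}\|^2+R_{D+1}(z_j)^2$. The weights beyond $D$ are at least a constant times $D^{-1/2}$, so Lemma~\ref{lem:basic}(a) gives the first claim.

Since $z_j-\prox(z_j)$ is a subgradient of the norm $\Omega_a$, we have $z_j^\top\Delta_j\le R_1(z_j)\|\Delta_j\|+\Omega_a(\Delta_j)$. Comparing \eqref{eq:obj} with its value at zero and using the triangle inequality,
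\[
\frac\phi2\|\Delta\|^2\le\sum_j\big[\{R_1(z_j)+\|\zeta_j\|\}\|\Delta_j\|+2\Omega_a(\mu_j)\big].
\]
Here $\Omega_a(\mu_j)\le n\lambda M/\sigma^2$, $\|\zeta_j\|^2=O(nN^{-2m})=O(D_n)$ and $D_n=n\nu_n=O(n\lambda)$.
\end{proof}

\subsection{The price of parsimony}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
By \eqref{eq:Kstar} and \eqref{eq:Kn}, any $\lambda$ with $K_*\asymp B$ satisfies $\lambda\asymp\nu_n(K_n/B)^{m-1}$.

(a) Define $\lambda_0$ by $K_*=2B$; then $\lambda_0\to0$ and $\lambda_0/\nu_n\to\infty$. By Theorem~\ref{thm:level}(a) and monotonicity, with high probability $\wh K>B$ for all $\lambda\le\lambda_0$.

Let $d=\lceil(M/\lambda_0)^{1/(2m)}\rceil$, so that $d\to\infty$ and $d=o(D_n)$. Take $f$ to be $Md^{-m}$ times the $d$th column of $U$. Then $f\in\mathcal F^M$, $\mu_d=n^{1/2}Md^{-m}/\sigma$ and $\mu_d^2/D_n\to\infty$. Apply the first claim of Lemma~\ref{lem:loss} at $\lambda_0$. With high probability, $S_k(X)\le2\mu_d$ for all $k\le d$ and all $\lambda\ge\lambda_0$. For these $\lambda$ we also have $\sum_{k\le d}a_k=n^{1/2}\lambda d^m/\sigma\ge\mu_d$. By Lemma~\ref{lem:rec}, with high probability,
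\[
|\prox(X)_d|\le|X_d|\exp\Big(-\sum_{k\le d}\frac{a_k}{2\mu_d}\Big)\le e^{-1/2}|X_d|\le\frac23\mu_d\qquad(\lambda\ge\lambda_0).
\]
Hence $\|\wh f-f\|_n^2\ge M^2d^{-2m}/9\sim M\lambda_0/9$.

(b) Define $\lambda$ by $K_*=B/2$. Since $nB^{-2m}=o(B)$, Theorem~\ref{thm:level}(b) gives $\wh K\le B$ with high probability. By Lemma~\ref{lem:loss} with $p=1$, the squared error is $\sigma^2\|\Delta\|^2/n+\delta_N^2(f)=O_p(\lambda)$.
\end{proof}

\subsection{Additive models}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Put $k_0=\lfloor D_n^{1/2}\rfloor$ and fix $j$. By Lemma~\ref{lem:loss}, $\|\Delta\|=O_p(D_n^{1/2})$. By the design condition and \eqref{eq:tail}, the three quantities
\[
\|e_{j,>k_0}\|\le\|\zeta_j\|+p\,\kappa(k_0)\|\Delta\|,\qquad\|\mu_{j,>K_*/2}\|,\qquad\sum_{k\le k_0}a_k=\theta k_0^m=O(D_n^{(1-m)/2})
\]
are $O_p(n^{-c'})$ for some $c'>0$. Since $\ell\asymp\log n$, their sum is at most $\ell^{-2}$ with high probability.

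Let $u=\mu_j+z_j+e_j$. Lemma~\ref{lem:early} for $\mu_j+z_j$ and the Lipschitz property give, with high probability, $R_k(u)>\ell^{-1}-\ell^{-2}$ for $k_0<k\le K_*/2$. For $k\le k_0$ we then have $R_k(u)\ge R_{k_0+1}(u)-\theta k_0^m>0$. Also $\|(u-z_j)_{>K_*/2}\|\le\ell^{-2}$. Lemma~\ref{lem:stable} is simultaneous in $u$, so it applies although $e_j$ depends on the noise. With \eqref{eq:block} it gives $\wh K_j=\wh K_j^0$. A union bound over $j$ finishes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{prop:design}--\ref{prop:dyadic}}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
The empirical Gram matrix $\wh\Sigma$ is an average of independent rank-one matrices of norm $O(N)$, and $\|\Sigma\|\le p$. The matrix Bernstein inequality \citep{Tro} gives $\|\wh\Sigma-\Sigma\|=O_p\{(N\log n/n)^{1/2}\}$. The smallest eigenvalue of $\Gamma$ is at least that of $\wh\Sigma$ divided by $\max_j\|\wh\Sigma_{jj}\|$, which proves the first claim.

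For positive definite $\Xi$, let $P_{j,k}(\Xi)=\Xi^{1/2}F(F^\top\Xi F)^{-1}F^\top\Xi^{1/2}$, where $F$ selects the first $k$ coordinates of block $j$, and let $P_{j,0}=0$. Then $\max_{j\ne l}\|(P_{j,N}-P_{j,k})P_{l,N}\|$ equals $\kappa(k)$ at $\Xi=\wh\Sigma$ and $\kappa_\Sigma(k)$ at $\Xi=\Sigma$. On matrices with spectrum in a fixed compact subinterval of $(0,\infty)$, the inverse and the square root are Lipschitz in spectral norm, with constants free of the dimension. The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The columns of $U_j$ are orthogonal to every function of another covariate, so \eqref{eq:add} splits into univariate problems. Let $\I$ consist of the integers in $(B/2,B]$, and take $\eta=1/2$, $s=2C_0$ and $\alpha^2=C_1/\log B$, with $C_1$ so large that \eqref{eq:late} holds. Define $\lambda_1$ by $a_{k_1}=(1+s)\alpha$; the corresponding $K_*$ is of order $B$. At $\lambda_1$, with high probability, Lemma~\ref{lem:late} gives $\wh K_1<B$, while Theorem~\ref{thm:level}(a) gives $\wh K_j\ge\min(N,K_*/2)\ge cB$ for all $j$. On this event, $\wh K_1\ge B$ forces $\lambda<\lambda_1$, and the claim follows by monotonicity.
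\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyadic}]
Now $a_k=4k^{1/2}$ at powers of two. We have $\pr(\chi_k^2>4k)\le e^{-k/2}$. So, with the stated probability, for every $j$,
\[
\|z_{j,1:J_j-1}\|\le2J_j^{1/2},\qquad\|z_{j,k:\min(2k-1,N)}\|\le2k^{1/2}\quad(k=J_j,2J_j,4J_j,\ldots).
\]
Work on this event and write $J=J_j$. Backward induction over powers of two gives $R_J(z_j;a/2)=0$. Since $\|\mu_{j,J:N}\|\le J^{1/2}$, subadditivity shows that, whenever $\|e\|\le1$,
\begin{equation}\label{eq:dy}
R_J(\mu_j+z_j+e;a)\le R_J(z_j;a/2)+R_J(\mu_j+e;a/2)=0 .
\end{equation}
In particular, $\prox(\mu_j+z_j)$ vanishes from index $J$ onwards. Step $k$ of the algorithm moves the vector by at most $a_k$, and only the steps $k<J$ affect the first $J-1$ coordinates. As $\sum_{k<J}a_k\le10J^{1/2}$, we obtain $\|\prox(\mu_j+z_j)-\mu_j\|\le13J^{1/2}$.

Proximal maps are nonexpansive, so \eqref{eq:block} gives $\|\Delta_j\|\le13J_j^{1/2}+\|e_j\|$. With $\bar e=\max_j\|e_j\|$, the hypotheses yield
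\[
\bar e\le\frac12+p\,\kappa(0)\big(13\max_jJ_j^{1/2}+\bar e\big)\le\frac{27+\bar e}{28},
\]
and hence $\bar e\le1$. By \eqref{eq:dy}, $\wh K_j<J_j$. Finally, $\|\wh f_j-f_j\|_n\le\sigma n^{-1/2}\|\Delta_j\|+\delta_N(f_j)\le15\sigma(J_j/n)^{1/2}$.
\end{proof}

\end{document}
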